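# Inconsistency of nonparametric generalized fiducial inference for survival functions under shape constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized fiducial distribution of Cui and Hannig (2019) gives asymptotically correct inference for an unrestricted survival function under right censoring. In this paper, we ask what the same construction does when it is also told a true fact about shape, such as that the hazard increases. We find that it converges to the wrong survival function. For a class of convex cones of cumulative hazards, we couple the constrained fiducial distribution with an explicit sum of independent exponential variables and bound the error in finite samples. This yields a functional Bernstein–von Mises theorem whose centre has a limit in closed form. For increasing, decreasing and higher order monotone hazards, increasing hazard averages, and bathtub hazards with a known turning point, the limit is wrong at every distribution in the model with a positive hazard. Fiducial confidence bands then have limiting coverage zero, and the two sample test can reject a true null hypothesis with probability tending to one. The cause lies in the data generating equation. When the same data are generated by Poisson thinning, the fiducial distribution is consistent in any model of increasing hazards that contains a bounded true hazard.

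**Keywords:** Generalized fiducial inference, Right censored data, Shape constraint, Increasing failure rate, Inconsistency.

## 1 Introduction

Fisher (1930) proposed the fiducial argument as a way to obtain a distribution on a parameter space without a prior. In its modern form (Hannig, 2009; Hannig et al., 2016), the data are written as a function of the parameter and of auxiliary noise. One draws fresh noise, conditions on the equation having a solution, and solves for the parameter. The result is called a generalized fiducial distribution (GFD). The conditioning step is shared with Dempster–Shafer theory (Dempster, 2008).

Cui and Hannig (2019) carried out this program for an arbitrary survival function under right censoring and proved a Bernstein–von Mises theorem. Later work treats interval censoring (Cui, Hannig and Kosorok, 2021), the Cox model (Cui, Hannig and Edlefsen, 2024), general parametric models (Borgert and Hannig, 2024), and parameters on a finite-dimensional manifold (Murph et al., 2022). Taraldsen and Lindqvist (2019) observed that individual fiducial survival curves are unrealistic, and suggested selecting smoother ones.

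The shape-constrained models of reliability theory lie between the parametric and the unrestricted models. The definition of the GFD applies to them without change, and the conditioning event has positive probability. Since the method works at both ends, one expects it to work in between. To our knowledge, this has not been examined.

Other failures under constraints are known. Ermini Leaf and Liu (2012) show that Dempster's conditioning can be inefficient for a constrained scalar parameter. The bootstrap misses the limit distribution of the Grenander estimator (Sen et al., 2010), although the estimator itself is consistent. Closest to our result, maximum likelihood is inconsistent for an increasing hazard average (Barlow et al., 1972), whereas it is consistent for a monotone hazard (Marshall and Proschan, 1965).

In this paper, we show that the GFD fails in both of those models and in many others. For example, given uncensored unit exponential data and the true information that the hazard is nondecreasing, it concentrates on $\exp(-t^2/2)$ instead of $\exp(-t)$.

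Our theory covers a class of constraints that we call local. We first approximate the constrained GFD by an explicit process, for a fixed censored dataset and uniformly over the choice of a representative curve. We then prove a functional Bernstein–von Mises theorem, and show that its centre is inconsistent for every genuine one-sided constraint in the class. Finally, we show that a different data generating equation restores consistency for increasing hazards. Thus, in a nonparametric model, the choice between two equations for the same data can decide whether the GFD converges to the truth.

## 2 Methodology

### 2.1 Fiducial approach with an increasing hazard

In this section, we explain the phenomenon without censoring. Let $\Lambda=-\log S$ be the cumulative hazard. On this scale, the data generating equation of Cui and Hannig (2019) is
$$
X_i=\inf\{t:\Lambda(t)\ge \xi_i\},\qquad i=1,\ldots,n, \tag{2.1}
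$$
where the $\xi_i$ are independent $Exp(1)$. Given a model $\mathcal M$, let $Q(\xi)$ be the set of $\Lambda\in\mathcal M$ for which (2.1) reproduces the data. With $\xi^*$ an independent copy of $\xi$, the GFD is the distribution of
$$
Q(\xi^*)\mid\{Q(\xi^*)\neq\emptyset\}, \tag{2.2}
$$
or of a representative $\Lambda^*$ selected from this set. We write $\mathrm{pr}^*$ and $E^*$ for fiducial probability and expectation.

Let $\mathcal M$ consist of the convex cumulative hazards, and let the data be $y_1<\cdots<y_n$, with $y_0=0$. The linear interpolation of $(0,0)$ and the points $(y_i,\xi_i)$ can be written as $\sum_j c_j(t-y_{j-1})_+$. The set $Q(\xi)$ is nonempty exactly when all $c_j\ge0$. The map from $c$ to $\xi$ is linear and invertible, and
$$
\sum_i\xi_i=\sum_jc_j\sum_i(y_i-y_{j-1})_+ .
$$
Under (2.2) the $c_j$ are therefore independent exponential variables, and the interpolated fiducial curve is
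$$
\Lambda^*(t)=\sum_{j=1}^n W_j\,\frac{(t-y_{j-1})_+}{\sum_i (y_i-y_{j-1})_+}. \tag{2.3}
$$
Here and below, $W_1,W_2,\ldots$ are independent $Exp(1)$.

For unit exponential data, $n^{-1}\sum_i(y_i-s)_+\to e^{-s}$ uniformly on bounded sets. The fiducial variance of (2.3) is $O(n^{-1})$, and its mean tends to
$$
\int_0^t \frac{t-s}{e^{-s}}\,e^{-s}\,ds=\frac{t^2}{2}.
$$

### 2.2 Shape constraints in the survival setting

We now observe $y_i=x_i\wedge z_i$ and $\delta_i=I\{x_i\le z_i\}$. Follow-up ends at a time $\tau$, so the censoring times $z_i$ lie in $(0,\tau]$. Let $\mathcal M$ be a convex cone of continuous nondecreasing functions on $[0,\tau]$ that vanish at $0$. As in Cui and Hannig (2019), the censoring distribution separates from the inverse image, leaving
$$
Q(\xi)=\{\Lambda\in\mathcal M:\ \Lambda(y_i)=\xi_i \text{ if }\delta_i=1,\ \ \Lambda(y_i)<\xi_i\text{ if }\delta_i=0\}. \tag{2.4}
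$$

Strictly, (2.1) also excludes functions that are flat just before a failure time. This does not affect the conditioning when $\mathcal M$ contains a strictly increasing $\Lambda_0$. Indeed, the set $\{\xi:Q(\xi)\ne\emptyset\}$ is convex, and at each of its interior points $Q(\xi)$ contains a function $\Lambda+\eta\Lambda_0$ with $\Lambda\in\mathcal M$ and $\eta>0$.

We describe a constraint through its generators. Let $\mathcal I$ be the interval $(0,\tau)$, possibly together with finitely many points $s\le0$. For $s\in\mathcal I$, let $\phi(\cdot,s)$ be the distribution function of a probability measure on $(0,\tau]$.

**Definition 2.1.** The model $\mathcal M$ is a *local constraint* of order $r\ge1$, with kernel $\phi$, if the following hold.

(a) $\mathcal M$ and the convex cone generated by the functions $\phi(\cdot,s)$ have the same closure under pointwise convergence.

(b) $\phi(t,s)$ is nonincreasing in $s$.

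(c) For each $x\in[0,\tau)$, the kernel has rank at most $r$ on each of the rectangles $\{t\le x<s\}$ and $\{s\le x<t\}$.

(d) The functions $\phi(t,\cdot)$, $0<t<\tau$, are linearly independent.

(e) The function $t\mapsto\int_0^\tau\phi(t,s)\,ds$ is Hölder continuous with some exponent $\beta\in(1/2,1]$.

Condition (c) is the main one. It is typical of constraints given by a linear differential inequality, for which $\phi$ is a Green's function. Table 1 gives examples.

**Table 1.** Local constraints and their kernels.

| Constraint | $\phi(t,s)$ for $0<s<\tau$ | $r$ |
|---|---|---|
| None | $I\{t\ge s\}$ | 1 |
| Increasing hazard | $(t-s)_+/(\tau-s)$ | 2 |
| First $q$ derivatives of the hazard nonnegative | $\{(t-s)_+/(\tau-s)\}^q$ | $q+1$ |
| Increasing hazard average $\Lambda(t)/t$ | $(t/\tau)I\{t\ge s\}$ | 1 |
| Decreasing hazard | $\min(t/s,1)$ | 1 |
| Bathtub hazard with known turning point $a$ | $\min(t/s,1)$ if $s\le a$; $(t-s)_+/(\tau-s)$ if $s>a$ | 2 |

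In the third row we add the generators $\phi(t,-k)=(t/\tau)^{q-k}$, $k=1,\ldots,q-1$.

In these examples, (a) follows by step or piecewise linear approximation, or by Taylor's formula, and (b) and (c) can be read off. Condition (d) holds because $\phi(t,\cdot)$ fails to be smooth at $s=t$ and, apart from $s=a$, nowhere else. Each $\phi(\cdot,s)$ consists of a possible atom at $s$ and a density bounded by a constant multiple of $1/\min(s,\tau-s)$, so (e) holds for every $\beta<1$.

Let $t_1<\cdots<t_d$ be the observed failure times, and let $\bar K(t)=\sum_iI\{y_i\ge t\}$ be the number at risk. The analogue of (2.3) is
$$
\Lambda^\circ(t)=\sum_{j=1}^dW_j\frac{\phi(t,t_j)}{\Phi_n(t_j)},\qquad \Phi_n(s)=\sum_{i=1}^n\phi(y_i,s)=\int\bar K(t)\,\phi(dt,s). \tag{2.5}
$$
We denote its mean by $\hat\Lambda$. Without a constraint, $\Phi_n=\bar K$ and $\exp(-\Lambda^\circ)$ is the beta product of Cui and Hannig (2019).

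Similar sums occur in posteriors for hazard mixtures under gamma process priors (Dykstra and Laud, 1981; Lo and Weng, 1989). There, the second argument of $\phi$ is a latent variable inferred from the data. We will see that fiducial conditioning forces it to stay next to the observed failure time.

### 2.3 An alternative data generating equation

A failure time with hazard $\lambda$ can also be generated by thinning (Lewis and Shedler, 1979). Let $\Pi_i$ be independent unit rate Poisson processes on the positive quadrant, and set
$$
X_i=\inf\{t:(t,u)\in\Pi_i\text{ for some }u\le\lambda(t)\}. \tag{2.6}
$$
The data have the same distribution as under (2.1).

A failure at $t_j$ requires a Poisson point $(t_j,u_j)$, and we condition on these points in the Palm sense. The heights $u_1,\ldots,u_d$ then carry Lebesgue measure on $(0,\infty)^d$. The other points belonging to subjects at risk form an independent Poisson process $\Pi$ with intensity $\bar K(t)\,dt\,du$. Let $\nu$ be the resulting measure on pairs $(u,\Pi)$.

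For a class $\mathcal H$ of nondecreasing hazards on $[0,\tau)$, the inverse image is
$$
Q^T=\{\lambda\in\mathcal H:\ \lambda(t_j)\ge u_j\text{ for all }j,\ \ \lambda(t)<u\text{ for all }(t,u)\in\Pi\}.
$$
We define the thinning GFD by normalizing $\nu$ on the event $\{Q^T\neq\emptyset\}$, which we assume to be measurable. When $\mathcal H$ contains all nondecreasing hazards, the heights have the log-concave fiducial density proportional to
$$
\exp\Big\{-\int_0^\tau\bar K(t)\max_{j:\,t_j\le t}u_j\,dt\Big\},
$$
where an empty maximum is zero. This function is integrable if $t_d<\tau$ and $\bar K(\tau)\ge1$. Hence $\nu(Q^T\ne\emptyset)$ is then finite for every $\mathcal H$.

## 3 Theoretical results

Except in Theorem 3.4, $\mathcal M$ is a local constraint and the GFD is given by (2.2) and (2.4). We write $\|\cdot\|$ for the supremum norm on $[0,\tau]$. Probabilities and expectations are outer ones where necessary. All proofs are in the Appendix.

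Our first result concerns a fixed dataset. Put $t_0=0$, $t_{d+1}=\tau$, $K=\bar K(\tau)$, and
$$
g=\max_{0\le l\le d}\#\{i:\delta_i=0,\ t_l\le y_i<t_{l+1}\},\qquad 
h=\max_{0\le l\le d}\sum_{j=1}^d\{\phi(t_{l+1},t_j)-\phi(t_l,t_j)\}.
$$

**Theorem 3.1.** *Suppose that the failure times are distinct and less than $\tau$, and that $K\ge1$. Then $\{Q(\xi^*)\ne\emptyset\}$ has positive probability, and the GFD can be coupled with the process (2.5) so that*
$$
E^*\sup_{\Lambda\in Q(\xi^*)}\|\Lambda-\Lambda^\circ\|\le\frac{9}{K}\Big(r+h+\frac{gn}{K}+\log n\Big). \tag{3.1}
$$

For the asymptotic theory we use two assumptions. The second is needed only for the Gaussian limit.

**Assumption 3.1.** The pairs $(X_i,Z_i)$ are independent and identically distributed, with $X_i$ independent of $Z_i$. The true cumulative hazard $\Lambda_0$ belongs to the model and is absolutely continuous, with hazard $\lambda_0>0$ almost everywhere. The distribution of $Z_i$ on $(0,\tau]$ has an atom at $\tau$ and no other atoms.

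**Assumption 3.2.** The hazard $\lambda_0$ is bounded away from zero and infinity, and $Z_i$ has a bounded density on $(0,\tau)$.

Let
$$
\pi(t)=\mathrm{pr}(Y_i\ge t),\qquad H(t)=\int_0^t\pi\,d\Lambda_0,\qquad \Phi(s)=\int\pi(t)\,\phi(dt,s).
$$
Thus $H$ is the subdistribution function of the observed failures. Define
$$
\Lambda^\dagger(t)=\int_0^\tau\phi(t,s)\,\frac{\pi(s)}{\Phi(s)}\,d\Lambda_0(s). \tag{3.2}
$$

**Theorem 3.2.** *Under Assumption 3.1,*
$$
E^*\sup_{\Lambda\in Q(\xi^*)}\|\Lambda-\Lambda^\dagger\|\to0\quad\text{almost surely}.
$$
*If Assumption 3.2 also holds, then for any choice of representative $\Lambda^*$,*
$$
n^{1/2}(\Lambda^*-\hat\Lambda)\to\int_0^\tau\phi(\cdot,s)\,dB\{\gamma(s)\}
$$
*in distribution, in the supremum norm, almost surely. Here $B$ is Brownian motion and $\gamma(s)=\int_0^s\Phi^{-2}dH$.*

Without a constraint, $\Phi=\pi$ and $\Lambda^\dagger=\Lambda_0$, and we recover the limit found by Cui and Hannig (2019).

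**Remark 3.1.** Write $\Lambda=\int\phi(\cdot,s)\mu(s)\,ds$. The expected log likelihood is $\int\log\lambda\,dH-E\Lambda(Y_i)$, and $E\Lambda(Y_i)=\int\Phi\mu\,ds$. Pointwise maximization in $\mu$ shows that $\Lambda^\dagger$ maximizes
$$
\int\log\mu\,dH-E\Lambda(Y_i).
$$
So the GFD puts the mixing density where the likelihood has the hazard. For an increasing hazard, it uses $\log\lambda'$ in place of $\log\lambda$.

We call the constraint *void* if $\phi(\cdot,s)$ is the point mass at $s$ for almost every $s$. A void constraint has the same closure as the unrestricted model. We call it *forward* if $\phi(\cdot,s)$ is carried by $[s,\tau]$ for every $s\in(0,\tau)$, and *backward* if it is always carried by $(0,s]$.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that the constraint is not void.*

*(i) If the constraint is forward, then $\Lambda^\dagger(\tau)>\Lambda_0(\tau)$. If it is backward, then $\Lambda^\dagger(\tau)<\Lambda_0(\tau)$.*

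*(ii) Suppose instead that distinct finite measures $\mu$ on $(0,\tau)$ give distinct mixtures $\int\phi(\cdot,s)\mu(ds)$. Fix $\Lambda_0$, and let $Z_i$ be the minimum of $\tau$ and an exponential variable of rate $\theta\ge0$. Then $\Lambda^\dagger=\Lambda_0$ for at most two values of $\theta$.*

Rows two to four of Table 1 are forward, and row five is backward. For the bathtub model, the proof of (i) gives $\Lambda^\dagger(a)<\Lambda_0(a)$. In all five constrained models, the GFD is therefore inconsistent at every pair of failure and censoring distributions satisfying Assumption 3.1.

Cui and Hannig (2019) form pointwise intervals from fiducial quantiles, and curvewise bands from supremum norm balls about the pointwise fiducial median. Their two sample test inverts the band for a difference of survival functions.

**Corollary 3.1.** *Under Assumption 3.1, suppose that $\Lambda^\dagger(t)\ne\Lambda_0(t)$, and fix a confidence level in $(0,1)$. Almost surely, for all large $n$, both the pointwise interval at $t$ and the curvewise band miss the true survival function. This holds for any representative and for the conservative versions. If two independent samples have different limits $\Lambda^\dagger$, the two sample p-value tends to zero almost surely.*

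Our last result shows that the thinning equation behaves differently.

**Theorem 3.4.** *Let $\mathcal H$ be any class of nondecreasing hazards as in Section 2.3. Suppose that Assumption 3.1 holds with a bounded hazard $\lambda_0\in\mathcal H$. Then there is a constant $M$ such that, for the thinning GFD,*
$$
\mathrm{pr}^*\Big\{\sup_{\lambda\in Q^T}\int_0^{t_d}|\lambda-\lambda_0|\,dt>M\Big(\frac{\log n}{n}\Big)^{1/4}\Big\}\to0\quad\text{in probability}.
$$

The same rate follows for the survival function, uniformly up to the last failure time. No analogue of a prior mass condition is needed, because the fiducial normalizing constant is always at least the likelihood at the truth.

## 4 Examples

### 4.1 Increasing hazard and two sample testing

For an increasing hazard, differentiating (3.2) gives
$$
\lambda^\dagger(t)=\int_0^t\frac{\lambda_0(s)}{E(Y_i-s\mid Y_i\ge s)}\,ds. \tag{4.1}
$$
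The limiting hazard always starts at zero, and it depends on the censoring distribution.

Take $\lambda_0=1$ and censoring of rate $\theta$ as in Theorem 3.3. The denominator in (4.1) is $\int_0^{\tau-s}e^{-(1+\theta)u}du$. As $\tau\to\infty$, the limiting survival function approaches $\exp\{-(1+\theta)t^2/2\}$. Table 2 shows that the error is large and is not confined to the end of follow-up.

**Table 2.** True survival function and fiducial limits, as $\tau\to\infty$.

| | $t=0.25$ | $t=0.5$ | $t=1.5$ | $t=3$ |
|---|---|---|---|---|
| Truth | 0.779 | 0.607 | 0.223 | 0.050 |
| Limit, $\theta=0$ | 0.969 | 0.882 | 0.325 | 0.011 |
| Limit, $\theta=1$ | 0.939 | 0.779 | 0.105 | 0.000 |

For any fixed $\tau$ and $\lambda_0$, the denominator in (4.1) is strictly decreasing in $\theta$. Two groups with the same lifetime distribution and different censoring rates therefore have different limits. By Corollary 3.1, the type I error of the constrained test tends to one.

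### 4.2 Stronger true constraints

The Gompertz hazard $\lambda_0(t)=e^{t}$ has all derivatives strictly positive. It belongs to the third model of Table 1 for every $q$. Since $\phi(t,s)\le(t/\tau)^q$ for $s>0$ and $\Phi\ge\pi(\tau)$, equation (3.2) gives
$$
\Lambda^\dagger(t)\le(t/\tau)^q/\pi(\tau).
$$
As more true information is supplied, the limiting fiducial survival probability tends to one at every $t<\tau$. Theorem 3.4 applies to each of these models.

### 4.3 Decreasing density

The same effect occurs outside the cones of Definition 2.1. Take uncensored data $y_1<\cdots<y_n$, and let the model consist of the concave distribution functions $F$. The uniform auxiliary variables satisfy $u_i=F(y_i)$. Up to a null set, this system has a solution exactly when
$$
u_i=\sum_jD_j\min(y_i/y_j,1),\qquad D_j\ge0,\quad\sum_jD_j\le1 .
$$
The map from $D$ to $u$ is linear and invertible, so $D$ is fiducially uniform on this simplex. The interpolated curve $\sum_jD_j\min(t/y_j,1)$ therefore converges to $E\min(t/X,1)$. This is the distribution function of $UX$, where $U$ is uniform on $(0,1)$ and independent of $X$. If the true mean is finite, the limiting distribution has half that mean.

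## 5 Discussion

In this paper we determined the behaviour of the nonparametric GFD under local shape constraints. It remains approximately Gaussian with spread of order $n^{-1/2}$, but its centre is wrong. The results of Cui and Hannig (2019) for the unrestricted model are unaffected.

We recommend against imposing such constraints by conditioning in (2.1), which is what discarding incompatible fiducial draws amounts to. Intersecting an unrestricted confidence band with the model preserves its coverage. Projecting the draws onto the model, as Chakraborty and Ghosal (2021) do for a posterior, also avoids the conditioning.

We close with some open problems.

1. The rate in Theorem 3.4 is slower than the usual $n^{-1/3}$ for monotone functions, and we have proved nothing about the coverage of the thinning GFD. Its exact rate and limit distribution remain to be found.

2. Log-concave densities and bathtub hazards with an unknown turning point do not form convex cones of cumulative hazards. We expect inconsistency there too, but our theorems do not cover them.

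3. It would be useful to have a criterion, stated in terms of the data generating equation alone, that guarantees consistency in every submodel.

## Appendix: Proofs

We begin with two elementary bounds.

**Lemma A.1.** *(i) Consider at most $n$ vectors $f_l\in[0,1]^n$, each with coordinate sum at most $k$. Then*
$$
E\max_l\sum_jf_{lj}W_j\le2(k+\log n).
$$

*(ii) Let $f_1:\mathcal I\to[0,1]$ be nonincreasing and $f_2:\mathcal I\to[0,c]$ nondecreasing. For any finite signed measure $\sigma$ on $\mathcal I$,*
$$
\Big|\int f_1f_2\,d\sigma\Big|\le2c\sup_x|\sigma\{s\le x\}|.
$$

*Proof.* For (i), we have $E\exp(\sum_jf_{lj}W_j/2)=\prod_j(1-f_{lj}/2)^{-1}\le2^k$. Sum over $l$ and apply Jensen's inequality. For (ii), write
$$
f_1f_2=\int_0^1\!\!\int_0^cI\{f_1>u,\ f_2>v\}\,dv\,du.
$$
Each set in the integrand is the intersection of $\mathcal I$ with an interval. ∎

The next proof divides the conditioning event into simplicial cones, as in the basis decomposition of linear programming (Walkup and Wets, 1969). Step 3 is an interlacing argument of the kind familiar from spline interpolation (Schoenberg and Whitney, 1953). Step 4 uses the leave-one-out idea of the sampling lemma of Gärtner and Welzl (2001).

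### Proof of Theorem 3.1

*Step 1. Reduction to finitely many generators.* Since $\phi(\tau,s)=1$, we have $K\le\Phi_n(s)\le n$. Define the vectors
$$
a_s=\{\phi(y_i,s)/\Phi_n(s)\}_{i\le n},\qquad s\in\mathcal I.
$$
We call these, together with the unit vectors $e_j$ for censored $j$, the generators. Every generator has nonnegative coordinates summing to one.

By (a), the convex set $C=\{\xi:Q(\xi)\ne\emptyset\}$ has the same closure as the cone spanned by the generators. By (d), the generators span $\mathbb R^n$. Thus $C$ has an interior, and hence positive probability.

Choose increasing finite sets $\mathcal I_N\subset\mathcal I$ whose vectors $a_s$ are together dense in $\{a_s:s\in\mathcal I\}$. Let $C_N$ be the cone spanned by the $a_s$ with $s\in\mathcal I_N$ and by the $e_j$. The convex sets $C$ and $\bigcup_NC_N$ have the same closure, so they differ by a null set. Consequently, the distribution of $\xi^*$ given $C_N$ converges in total variation to its distribution given $C$. In Steps 2 to 5 we fix a large $N$ and condition on $C_N$.

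*Step 2. An exact mixture representation.* For $w\in[0,\infty)^{\mathcal I_N}$, put
$$
\Lambda_w=\sum_sw_s\,\phi(\cdot,s)/\Phi_n(s).
$$
For $\xi\in C_N$, let $P(\xi)$ be the set of $w$ such that $\Lambda_w(y_i)=\xi_i$ at the failures and $\Lambda_w(y_i)\le\xi_i$ at the censored observations. This is a nonempty compact polytope. Let $w=w(\xi)$ be its lexicographically smallest point, and put $v_j=\xi_j-\Lambda_w(y_j)$ for censored $j$. Then
$$
\xi=\sum_sw_sa_s+\sum_jv_je_j .
$$

Let $\mathcal B(\xi)$ index the generators with positive coefficients. They are linearly independent, because $w$ is an extreme point of $P(\xi)$. Outside finitely many hyperplanes, they therefore form a basis of $\mathbb R^n$.

A point of $P(\xi)$ is lexicographically smallest exactly when no feasible direction at that point is lexicographically negative. The feasible directions depend only on which of the $w_s$ and $v_j$ vanish. Hence, for each basis $\mathcal B$, the set $\{\xi:\mathcal B(\xi)=\mathcal B\}$ is either empty or the whole open cone spanned by $\mathcal B$.

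On that cone the density of $\xi^*$ is proportional to $\exp(-\sum_i\xi_i)$, and $\sum_i\xi_i$ equals the sum of the coefficients. So, given $\mathcal B$, the $n$ coefficients are independent $Exp(1)$.

Call a censored observation *tight* if $v_j=0$, and let $b$ be the number of tight observations. Then $\mathcal B$ contains $m=d+b$ vectors $a_s$, with indices $s_1<\cdots<s_m$. Label their coefficients $W_1,\ldots,W_m$ and the remaining coefficients $W_{m+1},\ldots,W_n$. The vector $(W_1,\ldots,W_n)$ is independent of $\mathcal B$, and
$$
\Lambda_w=\sum_{l=1}^mW_l\,\phi(\cdot,s_l)/\Phi_n(s_l). \tag{A.1}
$$
We use the same $W_1,\ldots,W_d$ to define $\Lambda^\circ$.

*Step 3. The indices interlace with the failure times.* Consider the $m\times m$ matrix $\{\phi(y_i,s_l)\}$ whose rows correspond to the failures and the tight observations. It is nonsingular, because $\mathcal B$ is a basis.

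For $x\in[0,\tau)$, let $R(x)$ count its rows with $y_i\le x$, and let $A(x)$ count its columns with $s_l\le x$. Those $R(x)$ rows are independent, and by (c) they have rank at most $A(x)+r$. Likewise, those $A(x)$ columns are independent and have rank at most $R(x)+r$. Thus $|A(x)-R(x)|\le r$. Writing $\bar N(x)=\#\{j:1\le j\le d,\ t_j\le x\}$, we obtain
$$
|A(x)-\bar N(x)|\le r+b. \tag{A.2}
$$
This also holds for $x<0$, since $A(x)\le A(0)\le r$, and for $x\ge\tau$, where the difference is $b$.

*Step 4. Few observations are tight.* Let $\zeta_0=0$, let $\zeta_l$ be the coordinate of $\xi$ belonging to the failure at $t_l$, and let $\zeta_{d+1}=\min\{\xi_i:y_i=\tau\}$. At most one observation censored at $\tau$ is tight, since a nonsingular matrix has no repeated rows.

Now take a censored $j$ with $t_l\le y_j<t_{l+1}$, and condition on all coordinates except $\xi_j$. Let $P_{-j}$ be the polytope obtained by omitting constraint $j$. It is compact, because the constraints at $\tau$ remain. Let $w'$ be its lexicographically smallest point, and put
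$$
\alpha=\min_{w\in P_{-j}}\Lambda_w(y_j),\qquad\alpha'=\Lambda_{w'}(y_j).
$$
By monotonicity, $\zeta_l\le\alpha\le\alpha'\le\zeta_{l+1}$.

We have $\xi\in C_N$ exactly when $\xi_j\ge\alpha$, so $\xi_j-\alpha$ is conditionally $Exp(1)$. If $\xi_j>\alpha'$, then $w'\in P(\xi)\subset P_{-j}$, so $w(\xi)=w'$ and $j$ is not tight. The conditional probability that $j$ is tight is therefore at most $\alpha'-\alpha\le\zeta_{l+1}-\zeta_l$.

Sum over $j$ and use $K\zeta_{d+1}\le\sum_i\xi_i=\sum_iW_i$. This gives
$$
E^*b\le1+gE^*\zeta_{d+1}\le1+gn/K. \tag{A.3}
$$

*Step 5. Comparison with $\Lambda^\circ$.* Let $\sigma$ be the signed measure with mass $W_l$ at $s_l$ for $l\le m$, and mass $-W_j$ at $t_j$ for $j\le d$. By (A.2), $|\sigma\{s\le x\}|$ is a sum of at most $r+b$ consecutive $W$'s. By (A.1),
$$
\Lambda_w(t)-\Lambda^\circ(t)=\int\frac{\phi(t,s)}{\Phi_n(s)}\,d\sigma(s).
$$
Apply Lemma A.1(ii) with $f_1=\phi(t,\cdot)$ and $f_2=1/\Phi_n$, which are monotone by (b). Then apply Lemma A.1(i) conditionally on $\mathcal B$. We get
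$$
E^*\|\Lambda_w-\Lambda^\circ\|\le4(r+E^*b+\log n)/K .
$$

For $l\le d$ we have $\zeta_l=\Lambda_w(t_l)$. Given $\mathcal B$, the difference $\zeta_{d+1}-\Lambda_w(\tau)$ is either zero or the minimum of $K$ independent $Exp(1)$ variables. Together with (A.3), this yields
$$
E^*\max_{0\le l\le d+1}|\zeta_l-\Lambda^\circ(t_l)|\le(4r+5+4gn/K+4\log n)/K. \tag{A.4}
$$

*Step 6. Passage to the limit.* As $N\to\infty$, the joint distributions of $(\xi^*,W_1,\ldots,W_d)$ have a weakly convergent subsequence, because their marginals converge. The limit couples $\xi^*$ given $C$ with independent exponential variables. The maximum in (A.4) is a nonnegative continuous function of these variables, so (A.4) holds for the limit.

Every $\Lambda\in Q(\xi^*)$ lies between $\zeta_l$ and $\zeta_{l+1}$ on $[t_l,t_{l+1}]$. Hence
$$
\|\Lambda-\Lambda^\circ\|\le\max_l|\zeta_l-\Lambda^\circ(t_l)|+\max_l\{\Lambda^\circ(t_{l+1})-\Lambda^\circ(t_l)\}.
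$$
By Lemma A.1(i) and $d+1\le n$, the last term has mean at most $2(h+\log n)/K$. Adding this to (A.4) and using $r\ge1$ proves (3.1). ∎

### Proof of Theorem 3.2

By the Glivenko–Cantelli theorem, $\bar K/n\to\pi$ and $\bar N/n\to H$ uniformly, almost surely. Thus $\Phi_n/n\to\Phi$ uniformly, and $\Phi\ge\pi(\tau)>0$. Lemma A.1(ii), applied to the measure $d\bar N/n-dH$, now gives $\|\hat\Lambda-\Lambda^\dagger\|\to0$. The same lemma and Doob's inequality give
$$
E^*\|\Lambda^\circ-\hat\Lambda\|\le\frac2KE^*\max_{k\le d}\Big|\sum_{j\le k}(W_j-1)\Big|\le\frac{4n^{1/2}}{K}\to0.
$$

For the first assertion, it remains to show that $g=o(n)$ and $h=o(n)$. Since $H$ is strictly increasing, $\max_l(t_{l+1}-t_l)\to0$. The subdistribution of the censored observations has no atoms before $\tau$, so $g=o(n)$ by the Glivenko–Cantelli theorem. Next, by Lemma A.1(ii),
$$
n^{-1}\sum_j\phi(t,t_j)\to\int\phi(t,s)\,dH(s)
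$$
uniformly in $t$. The limit is continuous, by (e) and the absolute continuity of $H$. Hence $h=o(n)$, and Theorem 3.1 proves the first assertion.

Now suppose that Assumption 3.2 holds. Divide $[0,\tau)$ into equal cells of length $\eta\sim c\,n^{-1}\log n$, with $c$ large. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for all large $n$, each cell contains at least one failure and at most $c'\log n$ observations. Therefore $t_{l+1}-t_l\le2\eta$ and $g=O(\log n)$.

The function $f=\phi(t_{l+1},\cdot)-\phi(t_l,\cdot)$ is nonnegative and has total variation at most $2$. By (e), its integral over $(0,\tau)$ is $O(\eta^\beta)$. On each cell, $f$ is at most its average plus its variation there. Hence, uniformly in $l$,
$$
\sum_jf(t_j)\le c'\log n\Big(\eta^{-1}\int_0^\tau f\,ds+2\Big)=O(n^{1-\beta}\log n).
$$
The right-hand side of (3.1) is thus $o(n^{-1/2})$, and we may replace $\Lambda^*$ by $\Lambda^\circ$.

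Put
$$
T_n(s)=n^{1/2}\sum_{t_j\le s}(W_j-1)/\Phi_n(t_j).
$$
Its coefficients are uniformly $O(n^{-1/2})$, and its variance function converges uniformly to the continuous function $\gamma$. By the invariance principle for triangular arrays, $T_n\to B\circ\gamma$ in distribution.

Let $\kappa(t,u)=\sup\{s\in(0,\tau):\phi(t,s)>u\}$, with $\sup\emptyset=0$. By (b),
$$
n^{1/2}\{\Lambda^\circ(t)-\hat\Lambda(t)\}=\int\phi(t,s)\,dT_n(s)=\int_0^1T_n\{\kappa(t,u)\}\,du+\rho_n(t).
$$
Here $\|\rho_n\|$ is at most the largest absolute jump of $T_n$, which tends to zero in probability. The last integral is a Lipschitz map of $T_n$ in the supremum norm. By the continuous mapping theorem, the limit is
$$
\int_0^1B[\gamma\{\kappa(t,u)\}]\,du=\int_0^\tau\phi(t,s)\,dB\{\gamma(s)\}. \qquad ∎
$$

### Proof of Theorem 3.3

(i) Since $\phi(\tau,s)=1$, equation (3.2) gives $\Lambda^\dagger(\tau)=\int_0^\tau(\pi/\Phi)\,d\Lambda_0$. The function $\pi$ is strictly decreasing, and $\Phi(s)$ is its average under $\phi(\cdot,s)$.

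For a forward constraint we therefore have $\Phi(s)\le\pi(s)$, with equality only when $\phi(\cdot,s)$ is the point mass at $s$. The constraint is not void and $\lambda_0>0$ almost everywhere, so $\Lambda^\dagger(\tau)>\Lambda_0(\tau)$. For a backward constraint the inequalities are reversed. In the bathtub model, $\Lambda^\dagger(a)=\int_0^a(\pi/\Phi)\,d\Lambda_0$, and the backward argument applies.

(ii) With $S_0=\exp(-\Lambda_0)$, the mixing measure in (3.2) is $d\Lambda_0(s)/m_s(\theta)$, where
$$
m_s(\theta)=\int e^{-\theta(t-s)}\frac{S_0(t)}{S_0(s)}\,\phi(dt,s).
$$
Suppose that three values of $\theta$ give the same $\Lambda^\dagger$. The three mixing measures then coincide, so for almost every $s$ the function $m_s$ takes the same value at three points. But $m_s$ is strictly convex unless $\phi(\cdot,s)$ is the point mass at $s$. The constraint is therefore void, a contradiction. ∎

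### Proof of Corollary 3.1

Fix $\eta>0$. By Theorem 3.2, almost surely, the fiducial probability that every survival function from $Q(\xi^*)$ is uniformly within $\eta$ of $\exp(-\Lambda^\dagger)$ tends to one. Thus pointwise quantiles of any fixed level converge uniformly to $\exp(-\Lambda^\dagger)$, for any representative and for both envelopes. The radius of the band also tends to zero, which proves the first claim.

With two samples, the fiducial difference concentrates at a nonzero function. Its distance from its median tends to zero in fiducial probability, while the norm of the median has a positive limit. The p-value is the fiducial probability that the former is at least the latter, so it tends to zero. ∎

### Proof of Theorem 3.4

We combine upper brackets, as in Wong and Shen (1995), with the summation of square roots used by Walker (2004). Put $\epsilon=(n^{-1}\log n)^{1/2}$. Integrals without limits are over $[0,\tau)$, and $c_1,c_2,\ldots$ are constants depending only on $\tau$ and $\Lambda_0(\tau)$.

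*Step 1. Brackets.* Let $J=\lceil2\log n/\log(1+\epsilon)\rceil$. Define grid points and levels by
$$
x_i=\tau\{1-(1+\epsilon)^{-i}\}\quad(0\le i\le J),\qquad x_{J+1}=\tau,\qquad\ell_k=(1+\epsilon)^k-1\quad(k\ge0).
$$
The *code* of a nondecreasing hazard $\lambda$ is the sequence $k_0\le\cdots\le k_J$ determined by $\ell_{k_i}\le\lambda(x_i)<\ell_{k_i+1}$. Set $k_{J+1}=k_J$. For each code, define on $[x_i,x_{i+1})$
$$
\lambda^-=\ell_{k_i},\qquad\lambda^+=\ell_{k_{i+1}+1}.
$$
Every hazard with this code satisfies $\lambda\ge\lambda^-$ on $[0,\tau)$ and $\lambda\le\lambda^+$ on $[0,x_J]$.

We have $\ell_{k+1}=(1+\epsilon)\ell_k+\epsilon$. For $i\le J-2$, cell $i$ is $1+\epsilon$ times as long as cell $i+1$. The last two cells together are $1+\epsilon$ times as long as the last one. Hence
$$
\int\lambda^+\le\epsilon\tau+(1+\epsilon)^2\int\lambda^- .
$$
Put $\Delta=\int\{(\lambda^+)^{1/2}-\lambda_0^{1/2}\}^2$, so that $\int\lambda^+\le2\Delta+2\Lambda_0(\tau)$. The last cell has length at least $\tau/(2n^2)$, so $\ell_{k_J}\le2n^2\tau^{-1}\int\lambda^+$. Since $\epsilon^{-1}\log n=n\epsilon$, these bounds give
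$$
\int(\lambda^+-\lambda^-)\le c_1\epsilon(1+\Delta),\qquad J+k_J\le c_2n\epsilon(1+\Delta). \tag{A.5}
$$
At most $2^{J+k}$ codes have $k_J=k$. Therefore
$$
\sum_{\text{codes}}4^{-(J+k_J)}\le1. \tag{A.6}
$$

*Step 2. Fiducial probability of a bracket.* The event
$$
\Omega_n=\{d\ge1,\ t_d\le x_J,\ K\ge n\pi(\tau)/2\}
$$
has probability tending to one, because $\lambda_0$ is bounded and $\tau-x_J\le\tau n^{-2}$. Let $L(\lambda)=\prod_j\lambda(t_j)\exp(-\int\bar K\lambda)$ be the likelihood. Then
$$
\nu(Q^T\ne\emptyset)\ge\nu(\lambda_0\in Q^T)=L(\lambda_0)>0.
$$

On $\Omega_n$, suppose that $Q^T$ contains a hazard with a given code. Then $u_j\le\lambda^+(t_j)$ for all $j$, and $\Pi$ has no point below the graph of $\lambda^-$. This event has $\nu$-measure $\prod_j\lambda^+(t_j)\exp(-\int\bar K\lambda^-)$. By (A.5), its fiducial probability is at most
$$
\frac{L(\lambda^+)}{L(\lambda_0)}\exp\{c_1n\epsilon(1+\Delta)\}. \tag{A.7}
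$$

*Step 3. Summation.* Direct calculation gives
$$
\Big\{\frac{L(\lambda^+)}{L(\lambda_0)}\Big\}^{1/2}
=\frac{L\{(\lambda^+\lambda_0)^{1/2}\}}{L(\lambda_0)}
\exp\Big[-\frac12\int\bar K\{(\lambda^+)^{1/2}-\lambda_0^{1/2}\}^2\Big].
$$
The first factor on the right is a likelihood ratio, so its expectation is at most one. On $\Omega_n$, the second factor is at most $\exp\{-n\pi(\tau)\Delta/4\}$.

Let $p_n$ be the fiducial probability that $Q^T$ contains a hazard whose code has $\Delta\ge M_0\epsilon$. Then $p_n^{1/2}$ is at most the sum of the square roots of (A.7) over these codes. Take expectations, multiply and divide each term by $4^{J+k_J}$, and use (A.5) and (A.6). We obtain
$$
E\big(p_n^{1/2}I_{\Omega_n}\big)\le\sup_{\Delta\ge M_0\epsilon}\exp\{c_3n\epsilon(1+\Delta)-n\pi(\tau)\Delta/4\}.
$$
With $M_0=16c_3/\pi(\tau)$ and $n$ large, the right-hand side is at most $\exp(-2c_3n\epsilon)$. Hence $p_n\to0$ in probability.

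Finally, suppose that the code of $\lambda$ has $\Delta<M_0\epsilon$. On $\Omega_n$, (A.5) and the Cauchy–Schwarz inequality give
$$
\int_0^{t_d}|\lambda-\lambda_0|\le\int(\lambda^+-\lambda^-)+\Delta^{1/2}\Big\{2\int\lambda^++2\Lambda_0(\tau)\Big\}^{1/2}\le M\epsilon^{1/2}
$$
for a constant $M$. ∎
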